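# Constraint-independent evaluation complexity of derivative-free optimization on thin domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many exact values of a black-box objective function are needed to find an $\varepsilon$-stationary point when the constraints are known and computations with them are not counted. Suppose that the gradient is $L$-Lipschitz with $L$ known, that a feasible point with optimality gap at most $D$ is given, and that each tangent cone of the closed feasible set spans at most $d$ of the $n$ dimensions. With $\Lambda=LD/\varepsilon^2$, a deterministic two-phase algorithm needs at most $6n+768\sqrt{nd}\,\Lambda$ evaluations. No constraint qualification, convexity or curvature bound is required. If the tangent cones are convex and a bound on the initial gradient is known, a randomized variant attains the same order in expectation, up to an additive logarithmic term, and evaluates the objective only at feasible points. Conversely, there is an absolute constant $C$ such that, for every integer $J\ge1$ with $d\ge CJ^2(1+\Lambda)^{1/J}\log n$, every method needs $C^{-J}(n+\sqrt{nd}\,\Lambda)$ evaluations on some problem with regular equality constraints. This holds even if randomization and infeasible evaluations are allowed. For fixed $J$ and in this range, the worst-case complexity is therefore $\Theta(n+\sqrt{nd}\,\Lambda)$.

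**Keywords:** *Derivative-free optimization; thin domains; restoration; evaluation complexity; lower bounds*

**AMS Subject Classification:** 65K05; 68Q25; 90C30; 90C56

## 1 Introduction

We are concerned with the number of evaluations of $f$ required by the nonlinear programming problem

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& c_{\mathcal E}(x)=0\\ & c_{\mathcal I}(x)\le 0,\end{array}\tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ is a smooth but expensive black box, while the constraints are explicit and comparatively cheap. We write $\Omega$ for the feasible set. Equality constraints make $\Omega$ thin: its dimension $d$ may be much smaller than $n$.

Two-phase methods for this setting were proposed in [2, 13] and, with a filter, by Ferreira, Karas, Sachine and Sobral [9]. They restore feasibility without evaluating $f$, so that complicated constraints should not waste evaluations. The methods of [6, 20] pursue the same aim by keeping the true constraints in the subproblem. The convergence theory of [9] does not say how far this aim can be achieved. How many evaluations suffice *however complicated the constraints are*? Does thinness help, and does it help to evaluate $f$ at infeasible points?

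The available bounds are of two kinds. Those of the first kind pay for the ambient dimension. With gradients and inexpensive constraints, $O(\varepsilon^{-2})$ evaluations suffice [5, 12], and replacing gradients by finite differences costs a factor $n$. For convex $\Omega$, an $O(n\varepsilon^{-2})$ method is given in [7], and models built from feasible points are studied in [11, 16]. Bounds of the second kind have constants that depend on the constraints. This is the case for inexact restoration with derivatives [3], and for the $O(d\varepsilon^{-2})$ bound of Taminiau, Massart and Grapiglia [18] on manifolds. The latter is proportional to the smoothness constant of $f$ along a retraction, which curvature can make arbitrarily large even when $f$ is linear.

For unconstrained problems, lower bounds are known with gradients [4], also in fixed dimension [21, 22], and with function values [15, 19]. Placing such examples on a flat $d$-dimensional set cannot force more than $O(d\varepsilon^{-2})$ evaluations.

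Here we show that the factor which holds uniformly over the constraints is the geometric mean $\sqrt{nd}$. Let $L$ be a known Lipschitz constant of $\nabla f$, let $D$ bound the gap at a feasible starting point, and put $\Lambda=LD/\varepsilon^2$. Function values are exact, and only evaluations of $f$ are counted.

- A deterministic method needs $O(n+\sqrt{nd}\,\Lambda)$ evaluations on every closed set whose tangent cones span at most $d$ dimensions (Theorem 3.3).
- If these cones are convex and a bound on $\|\nabla f(x^0)\|$ is known, feasible evaluations suffice for the same bound in expectation, up to an additive logarithmic term (Theorem 3.5).
- For each fixed integer $J\geq1$, no method has a better order when $d\ge CJ^2(1+\Lambda)^{1/J}\log n$, even for equality constraints with linearly independent gradients (Theorem 4.8). The hard constraints depend on $n,d,L,D,\varepsilon$ and $J$.

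Several ingredients are borrowed. Projection updates of a gradient estimate appear in [10], and a square-root gain from periodic recomputation appears, for Hessians, in [8]. Our feasible variant uses recursive least squares for a drifting target, as in [14]. The lower bound uses the tree codes of Schulman [17] and chains of hidden directions in the spirit of [4].

Section 2 states the algorithm and Section 3 bounds its number of evaluations. Section 4 proves the lower bound, and Section 5 concludes.

## 2 The algorithm

Norms are Euclidean. We begin with two assumptions.

**A1** *The functions $c_i$ are continuous, and a point $x^0\in\Omega$ is known.*

**A2** *The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, with $L>0$ known, and $f(x^0)-\inf_\Omega f\le D$.*

For $x\in\Omega$, the tangent cone $T(x)$ consists of the limits of $(y^j-x)/t_j$ with $y^j\in\Omega$ and $t_j\downarrow0$. Let $V(x)$ be its linear span and $P_x$ the orthogonal projection onto $V(x)$. Thinness is measured by an integer $d$ with $1\le d\le n$.

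**A3** *For all $x\in\Omega$, $\dim V(x)\le d$.*

This holds, whatever the inequality constraints, if $c_{\mathcal E}$ is differentiable and its Jacobian has rank at least $n-d$ on $\Omega$.

Define
$$\chi(x,g)=\max\{-g^Tv\mid v\in T(x),\ \|v\|\le1\}.$$
We call $x\in\Omega$ *$\varepsilon$-stationary* if $\chi(x,\nabla f(x))\le\varepsilon$. Clearly
$$\chi(x,g')\le\chi(x,g)+\|P_x(g'-g)\|.\tag{2}$$

If $T(x)$ is convex, $\chi(x,g)$ is the distance from $-g$ to the polar cone of $T(x)$. For $C^1$ constraints satisfying the Mangasarian–Fromovitz condition, $\chi(x,\nabla f(x))$ is thus the KKT residual with exact complementarity. For regular equality constraints it equals $\|P_x\nabla f(x)\|$, which is the projected gradient measure of [9].

Given $\varepsilon>0$, set
$$\delta=\varepsilon/32,\qquad \Delta=\delta/L,\qquad \Lambda=LD/\varepsilon^2 .$$
The algorithm keeps a point $x\in\Omega$ and a vector $g$. Unlike a usual model gradient, $g$ may be far from $\nabla f(x)$.

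The *feasibility phase* does not evaluate $f$. It finds $z\in\Omega$ with $\|z-x\|\le\Delta$ such that
$$g^T(z-x)\le-8\delta\Delta\tag{3}$$
or
$$\chi(z,g)\le16\delta.\tag{4}$$
Such a point is provided by the subproblem
$$\text{minimize }\ g^T(z-x)+8L\|z-x\|^2\quad\text{subject to }\ z\in\Omega,\ \|z-x\|\le\Delta,$$
which restores the point $x-g/(16L)$ within a trust region. A minimizer exists by compactness, but any stationary point with nonpositive value will do. It satisfies (3) if $\|z-x\|=\Delta$, and otherwise it satisfies (4), by (2). Since $z$ is feasible, no filter or merit function is needed.

The *optimality phase* either accepts $z$ or improves $g$. It uses directional derivatives, obtained as follows.

**Lemma 2.1** *Assume A1 and A2. Let $z\in\Omega$, with $f(z)$ known, and let $u\in\mathbb R^n$. One more evaluation gives $\nabla f(z)^Tu$ to any prescribed accuracy. If $T(z)$ is convex, $u\in V(z)$ and a bound $G\ge\|\nabla f(x^0)\|$ is known, then two evaluations at points of $\Omega$ also suffice.*

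*Proof.* For $t>0$ and any $y,v$, Assumption A2 gives
$$\Big|\frac{f(y)-f(z)}t-\nabla f(z)^Tv\Big|\le\|\nabla f(z)\|\,\Big\|\frac{y-z}t-v\Big\|+\frac{Lt}2\Big\|\frac{y-z}t\Big\|^2 .$$
For the first claim take $v=u$ and $y=z+tu$ with $t$ small. For the second, $u$ is a difference of two vectors of $T(z)$. For each of them, the definition of $T(z)$ and the bound $\|\nabla f(z)\|\le G+L\|z-x^0\|$ let us choose $y\in\Omega$ and $t$ so that the right side is as small as desired. □

The *stopping test* at $z$ applies this lemma to an orthonormal basis of $V(z)$ and obtains $p\in V(z)$ with $\|p-P_z\nabla f(z)\|\le\delta$. If $\|p-P_zg\|\le12\delta$, the algorithm stops and returns $z$.

**Algorithm 1**

Given $x^0$, $L$, $d$ and $\varepsilon$, set $x=x^0$ and initialize $g$ by Rule D or Rule F below.

REPEAT

- FEASIBILITY PHASE. Find $z\in\Omega$ with $\|z-x\|\le\Delta$ satisfying (3) or (4).
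- OPTIMALITY PHASE. Evaluate $f(z)$.
  - If $f(z)\le f(x)-4\delta\Delta$, set $x=z$ (*successful iteration*).
  - Else, if (3) holds, set $u=\dfrac{z-x}{\|z-x\|}$ and $\omega=\dfrac{f(z)-f(x)}{\|z-x\|}$ (*secant iteration*).
  - Else, (4) holds (*tangent iteration*).
- MODEL UPDATE. Apply the chosen rule.

END

**Rule D (deterministic).** Let $K=\lceil\sqrt{n/d}\,\rceil$.

- At the start, and after every $K$-th successful iteration, use $n$ evaluations to compute $g$ with $\|g-\nabla f(x)\|\le\delta$.
- In a secant iteration, replace $g$ by $g+(\omega-g^Tu)u$.
- In a tangent iteration, run the stopping test. If it fails, replace $g$ by $g+p-P_zg$.

The second rule needs one more assumption. Its first part holds under the Mangasarian–Fromovitz condition.

**A4** *The cone $T(x)$ is convex for all $x\in\Omega$, and a bound $G\ge\|\nabla f(x^0)\|$ is known.*

**Rule F (feasible).** Let $\beta=1/(8d)$ and $\kappa=1/(4\sqrt{nd})$. All derivative estimates use points of $\Omega$.

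- Start with $g=0$ and $\Sigma=\big(\beta+G^2/(16n\delta^2)\big)I$.
- In a successful iteration, replace $\Sigma$ by $\Sigma+\kappa I$.
- In a tangent iteration, run the stopping test with probability $1/d$. If the algorithm has not stopped, draw an independent Gaussian vector $u\sim\mathcal N(0,P_z)$ and compute $\omega$ with $|\omega-\nabla f(z)^Tu|\le\delta$.
- At the end of a secant or tangent iteration, update
$$g\leftarrow g+\frac{\omega-g^Tu}{1+u^T\Sigma u}\,\Sigma u,\qquad \Sigma^{-1}\leftarrow\Sigma^{-1}+uu^T.\tag{5}$$

## 3 Evaluation complexity

Throughout this section A1–A3 hold, and $e=g-\nabla f(x)$ denotes the current error. The first lemma collects the facts common to both rules.

**Lemma 3.1** *If Algorithm 1 stops, it returns an $\varepsilon$-stationary point. There are at most $256\Lambda$ successful iterations, and each changes $\nabla f(x)$ by at most $\delta$. In a secant iteration,*
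$$\omega-g^Tu\ge4\delta\qquad\text{and}\qquad|\omega-\nabla f(x)^Tu|\le\delta/2.\tag{6}$$

*Proof.* At termination, (2) and (4) give $\chi(z,\nabla f(z))\le16\delta+13\delta<\varepsilon$. A successful iteration lowers $f$ by at least $4\delta\Delta=\varepsilon^2/(256L)$ and moves $x$ by at most $\delta/L$. In a secant iteration, (3) and the rejection of $z$ give $f(z)-f(x)-g^T(z-x)>4\delta\Delta$. Dividing by $\|z-x\|\le\Delta$ yields the first inequality in (6). The second follows from A2. □

Under Rule D, call a *cycle* a recomputation of $g$ together with the iterations that precede the next one. Every unsuccessful iteration reduces the error, and this limits how many there can be.

**Lemma 3.2** *Apart from a final iteration, a cycle contains at most $K^2/12$ secant and tangent iterations.*

*Proof.* A secant iteration changes only the component of $e$ along $u$. By (6), its size goes from at least $7\delta/2$ to at most $\delta/2$. A nonfinal tangent iteration changes only $P_ze$. Since $\|p-P_z\nabla f(x)\|\le2\delta$ and $\|p-P_zg\|>12\delta$, its norm goes from at least $10\delta$ to at most $2\delta$. In both cases $\|e\|^2$ decreases by at least $12\delta^2$.

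A cycle starts with $\|e\|\le\delta$. Hence $\|e\|\le j\delta$ before its $j$-th successful iteration, which increases $\|e\|^2$ by at most $(2j+1)\delta^2$. The $K$-th success ends the cycle. The decreases within the cycle therefore total at most $\delta^2+\sum_{j=1}^{K-1}(2j+1)\delta^2=K^2\delta^2$. □

**Theorem 3.3** *Under A1–A3, Algorithm 1 with Rule D returns an $\varepsilon$-stationary point after at most*
$$6n+768\sqrt{nd}\;\frac{LD}{\varepsilon^2}$$
*evaluations of $f$.*

*Proof.* An unsuccessful iteration costs at most $d+1\le2d$ evaluations. We have $K^2\le4n/d$ and $K\le n$. By Lemma 3.2, a cycle costs at most $n+K+2n/3\le3n$, not counting the final iteration. By Lemma 3.1 there are at most $1+256\Lambda\sqrt{d/n}$ cycles. The value $f(x^0)$ and the final iteration add at most $d+2\le3n$ evaluations. □

Rule F cannot recompute the whole gradient, since it never leaves $\Omega$. We analyse it with the potential
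$$\Pi=\frac{e^T\Sigma^{-1}e}{16\delta^2}+\sum_{i=1}^n\big(\beta a_i-1-\log(\beta a_i)\big)\ \ge0,$$
where $a_1,\dots,a_n$ are the eigenvalues of $\Sigma^{-1}$. Call a tangent iteration *accurate* if $\|P_z(\nabla f(z)-g)\|\le11\delta$.

**Lemma 3.4** *Assume also A4. Under Rule F, the expected change of $\Pi$ in a nonfinal iteration, given the past, is at most*

*(i) $\sqrt{nd}$ in a successful iteration;*

*(ii) $3/8$ in an accurate tangent iteration;*

*(iii) $-1/4$ in any other iteration.*

*Proof.* In a successful iteration, $e$ becomes $e+w$ with $\|w\|\le\delta$. The Cauchy–Schwarz inequality, applied to each coordinate in an eigenbasis of $\Sigma$, gives
$$(e+w)^T(\Sigma+\kappa I)^{-1}(e+w)\le e^T\Sigma^{-1}e+\delta^2/\kappa .$$
Each eigenvalue $a$ becomes $a/(1+\kappa a)$. Put $t=\kappa a/\sqrt{1+\kappa a}$, so that $\log(1+\kappa a)\le t$. The corresponding term of $\Pi$ changes by
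$$\log(1+\kappa a)-\frac{\beta\kappa a^2}{1+\kappa a}\le t-\frac\beta\kappa t^2\le\frac{\kappa}{4\beta}.$$
The total change is at most $1/(16\kappa)+2nd\kappa\le\sqrt{nd}$, which proves (i).

For the update (5), put $\lambda=u^T\Sigma u$, $r=\omega-g^Tu$ and $\nu=\omega-\nabla f(x)^Tu$. Then $u^Te=\nu-r$, and expanding shows that $e^T\Sigma^{-1}e$ changes by $\nu^2-r^2/(1+\lambda)$. The trace of $\Sigma^{-1}$ grows by $\|u\|^2$, and its determinant is multiplied by $1+\lambda$. So $\Pi$ changes by
$$\frac{\nu^2}{16\delta^2}+\beta\|u\|^2-\Big[\frac{r^2}{16\delta^2(1+\lambda)}+\log(1+\lambda)\Big].\tag{7}$$
The bracket is nonnegative, and it is at least $1$ if $|r|\ge4\delta$. In a secant iteration, (6) therefore bounds (7) by $1/64+1/8-1$.

In a tangent iteration, $\mathbb E\|u\|^2\le d$, and $\mathbb E\nu^2\le4\delta^2$ because $\|\nabla f(z)-\nabla f(x)\|\le\delta$. The first two terms of (7) thus have expectation at most $3/8$, which proves (ii). If the iteration is not accurate, $u^T(\nabla f(z)-g)$ is a centred normal variable with standard deviation above $11\delta$. Its modulus is at least $5\delta$ with probability at least $1-\frac5{11}\sqrt{2/\pi}>5/8$, and then $|r|\ge4\delta$. This proves (iii). □

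**Theorem 3.5** *Under A1–A4, Algorithm 1 with Rule F evaluates $f$ only on $\Omega$, stops almost surely, and returns an $\varepsilon$-stationary point. For an absolute constant $C$, its expected number of evaluations is at most*
$$C\Big(\sqrt{nd}\;\frac{LD}{\varepsilon^2}+n\log\Big(2+\frac{dG^2}{n\varepsilon^2}\Big)\Big).$$

*Proof.* The initial potential satisfies $\Pi_0\le n+n\log\big(1+512\,dG^2/(n\varepsilon^2)\big)$. An accurate iteration passes the stopping test whenever the test is run, so the expected number of accurate iterations is at most $d$.

Sum the bounds of Lemma 3.4 over the first $k$ iterations, use $\Pi\ge0$, and let $k\to\infty$. The expected number of nonfinal iterations of type (iii) is at most
$$4\big(\Pi_0+256\sqrt{nd}\,\Lambda+3d/8\big).$$
There are at most $256\Lambda$ successful iterations. Finally, given the past, each iteration uses on average at most $1+2+2d/d=5$ evaluations. □

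## 4 Sharpness of the bound

In this section a *method* knows the constraints, $x^0$ and all the parameters. It evaluates $f$ exactly at adaptively chosen points of $\mathbb R^n$, possibly at random, and returns a point of $\Omega$.

We first build a feasible set shaped like a thickened tree. On it, a linear function with gradient norm $O(\sqrt{n/d})$ has approximately stationary points only near one hidden leaf, and finding that leaf takes order $n$ evaluations. We then force a method to solve many such problems in succession.

We denote large and small positive absolute constants by $C$ and $c_0$, and assume $n\ge2$ and $d\ge C\log n$. Put
$$m=\lfloor d/16\rfloor,\qquad N=2\lfloor n/(8m)\rfloor,$$
so that $n/8\le Nm\le n/4$ and $N\le8n/d$. We use the cap estimate [1, Lemma 2.2]: if $u$ is uniform on the unit sphere of $\mathbb R^b$ and $\|v\|\le1$, then
$$\mathbb P(u^Tv\ge t)\le\exp(-bt^2/2),\qquad 0<t<1.\tag{8}$$

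The first lemma is a geometric form of Schulman's tree codes [17].

**Lemma 4.1** *There is a set $\mathcal S$ of at least $2^{Nm/64}$ vectors $s=(s_1,\dots,s_N)$, with unit blocks $s_i\in\mathbb R^m$, such that any distinct $s,r\in\mathcal S$ satisfy:*

*(i) for each $i$, either $s_i=r_i$ or $s_i^Tr_i\le1/2$;*

*(ii) if they first differ at position $i$, then $i\le N/2$ and, for each $j\ge i$, they differ in at least half of the positions $i,\dots,j$.*

*In particular, $s^Tr\le7N/8$.*

*Proof.* By (8), a maximal set of unit vectors in $\mathbb R^m$ with pairwise inner products at most $1/2$ has at least $\exp(m/8)$ elements. With $a=\lfloor m/16\rfloor$, identify $2^{2a+6}$ of them with the elements of a finite field $\mathbb F$. Let $A$ be an additive subgroup of order $2^a$.

Choose $\kappa_0,\dots,\kappa_{N-1}$ independently and uniformly in $\mathbb F$. For $l\le N$, encode $\mu\in A^l$ by $\big(\sum_{i\le j}\kappa_{j-i}\mu_i\big)_{j\le l}$. If $\mu_1\ne0$, this word is uniform in $\mathbb F^l$. It then has more than $l/2$ zeros with probability at most $2^l|\mathbb F|^{-l/2}=2^{-(a+2)l}$. The sum over $\mu$ and $l$ is at most $1/3$, so some choice of the $\kappa_i$ avoids all these events.

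Let $\mathcal S$ consist of the encodings of those $\mu\in A^N$ whose last $N/2$ entries vanish. Linearity and shift invariance give (ii), and $|\mathcal S|=2^{aN/2}\ge2^{Nm/64}$. Distinct words differ in at least $N/4$ positions, which gives the last claim. □

For a prefix $\sigma=(\sigma_1,\dots,\sigma_j)$ of a word of $\mathcal S$, let
$$U_\sigma=\Big(\frac{\sigma_1}j,\frac{\sigma_2}{j-1},\dots,\frac{\sigma_j}1,0,\dots,0\Big)\in\mathbb R^{Nm},\qquad H_j=\sum_{i=1}^j\frac1i .$$
In the space of vectors $y=(y_0,y',y'')\in\mathbb R\times\mathbb R^{Nm}\times\mathbb R^{Nm}$, define
$$E_\sigma=\Big(\frac{H_j-1/8}{\sqrt N},\,U_\sigma,\,0\Big),\qquad E_r^*=\Big(\frac{15}{16\sqrt N},\,\frac rN,\,\frac r{\sqrt N}\Big)\quad(r\in\mathcal S).$$
These vectors have norm at most $2$, because $\|U_\sigma\|^2$ and $H_j^2/j$ are at most $\pi^2/6$.

A pair $(s,\xi)\in\mathcal S\times\mathbb R^{Nm}$ is *admissible* if $\|\xi_i\|\le1/32$ for all $i$ and $|\xi^TU_\sigma|\le1/32$ for all prefixes $\sigma$ of $s$. It defines the linear function
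$$\ell(y)=\sqrt N\,y_0-(s+\xi)^Ty'.$$
The slopes of $\ell$ distinguish the prefixes of $s$ from all the others.

**Lemma 4.2** *For an admissible pair, $\ell(E_\sigma)\le-1/32$ if $\sigma$ is a prefix of $s$, and $\ell(E_\sigma)\ge1/32$ otherwise. Likewise, $\ell(E^*_s)\le-1/32$, and $\ell(E^*_r)\ge1/32$ for $r\ne s$. Moreover, $|\ell(E_\sigma)|\le3j$ for $\sigma$ of length $j$, and $|\ell(E_r^*)|\le2$.*

*Proof.* For the prefix $\bar\sigma$ of $s$ of length $j$,
$$\ell(E_{\bar\sigma})=-\tfrac18-\xi^TU_{\bar\sigma}\in\big[-\tfrac5{32},-\tfrac3{32}\big].$$
If $\sigma$ has length $j$ and first differs from $\bar\sigma$ at $i$, then
$$\ell(E_\sigma)-\ell(E_{\bar\sigma})=\sum_{l=i}^j\frac{(s_l+\xi_l)^T(s_l-\sigma_l)}{j-l+1}\ge\frac7{32}.$$
Indeed, at least half of the $j-i+1$ numerators are at least $7/16$, and the others vanish. Next, $\ell(E_r^*)=15/16-s^Tr/N-\xi^Tr/N$, and the last term has modulus at most $1/32$. Lemma 4.1 then gives the signs. The bounds on the moduli follow from $\|s_l+\xi_l\|\le33/32$. □

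We now draw the tree of prefixes in the low-dimensional space $\mathbb R^{m+2}$. Let $\iota_j=(1,0)$ for odd $j$ and $\iota_j=(0,1)$ for even $j$. The root is the origin, and the edge entering a prefix $\sigma$ of length $j$ is the vector $4^{-j}(\sigma_j,\iota_j)$. To each complete word $r$ we attach a *terminal edge* $(0,\iota_{N+1})$, whose free end is the *tip* of $r$. Let $Z$ be the union of the edges.

**Lemma 4.3** *The edges of $Z$ meet only at common endpoints. There is a smooth map $\Gamma:\mathbb R^{m+2}\to\mathbb R^{1+2Nm}$ with $\Gamma(0)=0$ that is affine on each edge. Its increment is $4^{-j}E_\sigma$ along the edge entering $\sigma$, and $E_r^*$ along the terminal edge of $r$.*

*Proof.* The sum of the last two coordinates, which we call height, increases strictly along edges and is the same for all vertices of a level. Consider two branches that first differ at position $i$. Their edges of level $i$ separate immediately. At any later common height, their distance is at least $4^{-i}-2\sum_{l>i}4^{-l}>0$. This proves the first claim.

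The prescribed increments define a piecewise affine map on $Z$. On the edges incident to a vertex $v$, it agrees with a single affine map $\Gamma_v$. To see this at a vertex of level $j<N$, note that for its children $\sigma$ the vector $E_\sigma$ is a linear function of $(\sigma_{j+1},\iota_{j+1})$. The incoming edge, if there is one, lies outside $\mathbb R^m\times\mathbb R\iota_{j+1}$, so its image can be prescribed freely. At the remaining vertices the incident edges are linearly independent.

Let $O_v$ be the complement in $\mathbb R^{m+2}$ of the closed edges not incident to $v$. These open sets cover the space. Gluing the $\Gamma_v$ with a smooth partition of unity subordinate to them gives $\Gamma$. □

By Lemma 4.2, on $Z$ we have
$$\|\Gamma\|\le8/3\qquad\text{and}\qquad|\ell\circ\Gamma|\le10/3.\tag{9}$$
The next lemma thickens a tree without creating stationary points.

**Lemma 4.4** *Let $\mathcal H$ be a compact set of $C^1$ functions on $\mathbb R^{m+2}$, for locally uniform convergence of values and gradients. Suppose that each $h\in\mathcal H$ has a vertex $v_h$ such that, on every closed edge of $Z$, the derivative of $h$ in the direction leading towards $v_h$ is negative. Then for every $\tau>0$ there is a $C^1$ function $c$, negative on $Z$, such that:*

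*(i) $W=\{c\le0\}$ lies within distance $\tau$ of $Z$;*

*(ii) $\nabla c\ne0$ wherever $c=0$;*

*(iii) every KKT point of every $h\in\mathcal H$ on $W$ lies within distance $\tau$ of $v_h$.*

*Proof.* Let $P_i$ be the projection onto the $i$-th edge. For $\eta>0$ put
$$\nu_i(w)=\frac{w-P_iw}{\eta},\qquad \mu_i=\exp\Big(\frac{1-\|\nu_i\|^2}\eta\Big),\qquad c=1-\sum_i\mu_i .$$
Then $c$ is $C^1$ and negative on $Z$, and $\nabla c$ is a positive multiple of $\nu=\sum_i\mu_i\nu_i$. On $W$ we have $\min_i\|\nu_i\|^2\le1+O(\eta)$, so (i) holds for small $\eta$.

Suppose that (ii) or (iii) fails along a sequence $\eta\to0$. Then there are $w\in W$, $h\in\mathcal H$ and $\lambda\in[0,1]$ with
$$\lambda\nabla h(w)+(1-\lambda)\nu(w)=0,\qquad(1-\lambda)c(w)=0,$$
and either $\lambda=0$ or $\|w-v_h\|>\tau$. We pass to subsequences and denote limits by bars. Then $\bar w\in Z$, and eventually $v_h=v_{\bar h}$, because the signs of the edge derivatives determine this vertex.

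As $\nabla\bar h(\bar w)\neq0$, eventually $\lambda<1$. Hence $\sum\mu_i=1$ and all $\|\nu_i\|\ge1$. Moreover, $\mu_i\nu_i\to0$ unless $\|\nu_i\|\to1$. With $A=\{i\mid\bar\mu_i>0\}$ we obtain
$$\bar\lambda\nabla\bar h(\bar w)+(1-\bar\lambda)\bar\nu=0,\qquad \bar\nu=\sum_{i\in A}\bar\mu_i\bar\nu_i,\tag{10}$$
where $\|\bar\nu_i\|=1$ for $i\in A$ and $\sum_{i\in A}\bar\mu_i=1$. The vector $\bar\nu$ cannot be a unit vector orthogonal to an edge through $\bar w$. Indeed, multiplying (10) by the direction of that edge would give $\bar\lambda=0$, and then $\bar\nu=0$.

*First case: the distance from $w$ to the set of vertices, divided by $\eta$, tends to infinity.* Then $A$ consists of one edge, and $w$ projects to its interior. So $\bar\nu$ is a unit vector orthogonal to that edge, which was just excluded.

*Second case: $(w-v)/\eta\to\zeta$ for a vertex $v$.* Let $u_i$ be the unit directions of the edges at $v$, pointing away from $v$. Only these edges can belong to $A$, and for them $\bar\nu_i=\zeta-(\zeta^Tu_i)_+u_i$. The edges of $A$ minimize $\|\bar\nu_i\|$, so they attain $a=\max_i(\zeta^Tu_i)_+$. Thus
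$$\bar\nu=\zeta-a\sum_{i\in A}\bar\mu_iu_i .$$

- If $a=0$, then $\bar\nu=\zeta$ is a unit vector with $\bar\nu^Tu_i\le0$ for all $i$. By (10), $\bar\lambda>0$ and $\nabla\bar h(v)^Tu_i\ge0$ for all $i$, so $v=v_{\bar h}$. Eventually $\lambda>0$ and $\|w-v_h\|\le\tau$, a contradiction.
- If $a>0$ and $|A|=1$, then $\bar\nu$ is again a unit vector orthogonal to an edge.
- If $a>0$ and $|A|\ge2$, then $\bar\nu^Tu_i=a\big(1-\sum_{l\in A}\bar\mu_lu_l^Tu_i\big)>0$ for each $i\in A$. By (10), $\bar\lambda>0$ and $\nabla\bar h(v)^Tu_i\le0$ for two edges. This is impossible, because at most one edge at $v$ leads towards $v_{\bar h}$. □

We now isolate the properties that will be iterated. A *domain* is a compact set
$$Y=\{(w,\Gamma(w))\mid c_i(w)\le0\text{ for all }i\},$$
where $\Gamma$ is any $C^1$ map and the finitely many $c_i$ are $C^1$. We require that $c_i(0)<0$ and that the active gradients are linearly independent at each point. The dimension of $Y$ is that of $w$. Its tangent cones are convex. Hence $(w,\Gamma(w))$ is $\alpha$-stationary for a function $h$ on $Y$ exactly when, for some $e$ with $\|e\|\le\alpha$, the point $w$ is a KKT point of
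$$h(w,\Gamma(w))+e^T(w,\Gamma(w))\quad\text{subject to }c_i(w)\le0.\tag{11}$$

Consider a pair $(h,\Phi)$ of smooth functions on the ambient space of $Y$. It depends on a random parameter in a compact set, with values and gradients jointly continuous in the point and the parameter. We call it a *hard family with parameters $(\alpha,B,q,p)$* if the following hold.

**H1** $|h|\le1$ on $Y$, and $0\le\Phi\le1$ everywhere.

**H2** For $0\le\lambda\le2$, we have $\Phi=1$ at every $\alpha$-stationary point of $h-\lambda\Phi$ on $Y$.

**H3** If a deterministic procedure adaptively evaluates $h$ at $q$ points, the probability that $\Phi\ne0$ at one of them is at most $p$.

**H4** The values, gradients and Hessians of $h$ and $\Phi$ are everywhere bounded in norm by $B$.

In any dimension, let $\varpi(y)$ be $y$ multiplied by a fixed smooth cutoff of $\|y\|$ with values in $[0,1]$, equal to $1$ on $[0,4]$ and to $0$ on $[5,\infty)$. Then $\|\varpi\|\le5$, and the first two derivatives of $\varpi$ are bounded by absolute constants.

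**Lemma 4.5** *There is a hard family with parameters $(1/400,\,C\sqrt N,\,\lfloor c_0n\rfloor,\,\exp(-c_0n))$ on a domain of dimension $m+2$ in $\mathbb R^{m+3+2Nm}$, defined with one inequality. On the same domain, H1–H3 also hold for a family in which $h$ is linear.*

*Proof.* Draw $s$ uniformly from $\mathcal S$ and, independently, $\xi\sim\mathcal N(0,\rho^2I)$ with $\rho=1/(64\sqrt m)$. By Gaussian tail bounds, the pair is admissible with probability at least $1-3N\exp(-m/2)\ge1/2$. Condition on this event.

Fix a smooth nonincreasing function $\phi$, equal to $1$ on $(-\infty,1/32]$ and to $0$ on $[1/16,\infty)$. Set
$$h(w,y)=\tfrac14\ell(\varpi(y)),\qquad\Phi(w,y)=\phi\big(\|y''-s/\sqrt N\|^2\big).$$
Property H4 is immediate. The linear family is obtained by omitting $\varpi$, and the rest of the proof covers both families.

For $r\neq s$ and $t\ge0$ we have $\|tr-s\|^2/N\ge t^2-7t/4+1\ge15/64$. So $\Phi(w,\Gamma(w))$ vanishes on all edges except the terminal edge of $s$, along which it increases to $1$.

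The edge directions of the graph of $\Gamma$ are $((\sigma_j,\iota_j),E_\sigma)$ and $((0,\iota_{N+1}),E_r^*)$, and they have norm below $3$. Consider the functions (11) with $h-\lambda\Phi$ in place of $h$, for admissible $(s,\xi)$, $\lambda\in[0,2]$ and $\|e\|\le1/400$. Since $3/400<1/128$, Lemma 4.2 shows that this compact set satisfies the hypothesis of Lemma 4.4, the distinguished vertex being the tip of $s$.

By (9), we can take $\tau$ so small that $\|\Gamma\|\le4$ and $|\ell\circ\Gamma|\le4$ on $W$, and that $\Phi(w,\Gamma(w))=1$ within $\tau$ of the tip of $s$. The graph of $\Gamma$ over $W$ is then a domain on which H1 and H2 hold.

For H3, each evaluation reveals at most one linear measurement of $s+\xi$. For $q\le Nm$, Gram–Schmidt orthogonalization lets us assume that the $q$ adaptive measurement vectors are orthonormal. Work first without the conditioning on admissibility. Given $s$ and the earlier answers, each answer is normal with variance $\rho^2$. Given $s$, the vector of answers therefore has density at most $(2\pi\rho^2)^{-q/2}$.

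For admissible pairs this vector lies in the ball of radius $2\sqrt N$ of $\mathbb R^q$, whose volume is at most $(8\pi\mathrm eN/q)^{q/2}$. The answers determine the $q$ evaluation points. Each point has $\Phi\ne0$ for at most one $s$, because the vectors $s/\sqrt N$ are at mutual distance at least $1/2$. Integrating over the ball, and then conditioning, bounds the probability in H3 by
$$\frac{2q}{|\mathcal S|}\Big(\frac{4\mathrm eN}{q\rho^2}\Big)^{q/2}\le2q\,2^{-n/512}\Big(\frac{2^{12}\mathrm e\,n}q\Big)^{q/2}.$$
For $q=\lfloor c_0n\rfloor$, with $c_0$ small and $n$ large, this is at most $\exp(-c_0n)$. □

The next lemma chains $M$ independent copies of a hard family. All the copies share the same domain $Y$, which keeps the dimension small.

**Lemma 4.6** *Consider a hard family with parameters $(\alpha,B,q,p)$, where $\alpha<1/8$ and $B\ge1$. Let $M\ge2$ be even and let $b\ge2$ be an integer. There is a hard family with parameters*
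$$\Big(\frac{\alpha}{60\sqrt M},\ \ CB,\ \ \frac{Mq}2,\ \ Mp+M^2q\exp(-b/200)\Big).$$
*Its domain has $M$ more inequalities, and both its dimension and its ambient dimension are larger by $Mb$.*

*Proof.* Fix smooth functions $\theta$ and $\vartheta$ with derivatives in $[0,1]$ such that:

- $\theta=0$ on $[-1/2,1/2]$, and $\theta'(z)=1$ for $|z|\ge1$;
- $\vartheta=0$ on $(-\infty,1]$, and $\vartheta=\pi/2$ on $[3,\infty)$.

Let $\psi=\sin^2\vartheta$, so that $0\le\psi'\le1$.

For $t=1,\dots,M$, take copies $(h_t,\Phi_t)$ of the family and uniform unit vectors $u_t\in\mathbb R^b$, all independent. For $x=(x_1,\dots,x_M)\in(\mathbb R^b)^M$ and $v$ in the ambient space of $Y$, put
$$z_t=u_t^T\varpi(x_t),\qquad a_t=(1-\psi(z_t))\prod_{i<t}\psi(z_i),\qquad k_t=h_t(v)-(1+z_t)\Phi_t(v),$$
$$F=-13\sum_{t}\theta(z_t)+\sum_ta_tk_t,\qquad\Psi=\psi\Big(\frac4M\sum_t\psi(z_t)-1\Big).$$
Let $\widetilde Y=\{x\mid\|x_t\|^2\le16\text{ for all }t\}\times Y$. The new domain is $\widetilde Y/\sqrt M$, and the new pair is
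$$\Big(\frac{F(\sqrt M\,\cdot)}{60M},\ \Psi(\sqrt M\,\cdot)\Big).$$

*Property H1.* On $\widetilde Y$ we have $|z_t|\le4$ and $|k_t|\le6$. As $\sum a_t\le1$, it follows that $|F|\le52M+6\le60M$.

*Property H2.* Let $(x,v)$ be $\alpha$-stationary for $F-\lambda\Psi$ on $\widetilde Y$, with any $\lambda\ge0$. It suffices to show that all $z_t\ge3$, for then $\Psi=1$. Otherwise let $t$ be the first index with $z_t<3$. Then
$$\sum_ia_ik_i=(1-\psi(z_t))k_t+\psi(z_t)R,$$
where $|R|\le6$ and $R$ does not depend on $z_t$. Since $\Psi$ is nondecreasing in $z_t$,
$$\frac{\partial(F-\lambda\Psi)}{\partial z_t}\le-13\theta'(z_t)+12\psi'(z_t)-(1-\psi(z_t))\Phi_t(v).\tag{12}$$
If $|z_t|\ge1$, the right side is at most $-1$. If $|z_t|<1$, then $\psi(z_t)=\psi'(z_t)=0$. As a function of $v$, $F-\lambda\Psi$ then equals $h_t-(1+z_t)\Phi_t$ plus a constant. Property H2 of the given family yields $\Phi_t(v)=1$, so the right side of (12) is again at most $-1$.

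The feasible direction $4u_t-x_t$ has norm at most $8$ and increases $z_t$ at rate $4-z_t>1$. The stationarity measure therefore exceeds $1/8>\alpha$, a contradiction.

*Property H3.* Divide the $Mq/2$ evaluations into $M/2$ rounds of length $q$. Consider a simulated run in which round $t$ is answered by
$$F_t=-13\sum_{i<t}\theta(z_i)+\sum_{i<t}a_ik_i+h_t(v)\prod_{i<t}\psi(z_i).$$
We have $F_t=F$ at every point where
$$\Phi_t(v)=0\quad\text{and}\quad|z_i|\le1/2\ \text{ for all }i\ge t.\tag{13}$$
The points of round $t$ are independent of $u_t,\dots,u_M$. By (8), each violates the second condition with probability at most $2M\exp(-b/200)$. Given all the data except $(h_t,\Phi_t)$, round $t$ is a deterministic procedure that evaluates $h_t$ at $q$ points. So the first condition fails in that round with probability at most $p$.

Except with probability $Mp+M^2q\exp(-b/200)$, condition (13) thus holds throughout, and the simulated run is the true one. In that event $\psi(z_i)=0$ for all $i\ge M/2$ at every evaluation point, so $\Psi=0$ there.

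*Property H4.* Differentiate along a line of unit speed, and write $\vartheta_t=\vartheta(z_t)$. The first derivatives of $z_t$ and $\vartheta_t$ are bounded by $C\|\dot x_t\|$, and their second derivatives by $C\|\dot x_t\|^2$. Consider the unit vector
$$\Xi=\bigotimes_{t=1}^M(\cos\vartheta_t,\sin\vartheta_t).$$
With $\partial_t=\partial/\partial\vartheta_t$, the vectors $\Xi$, $\partial_t\Xi$ and $\partial_i\partial_t\Xi$ for $i<t$ are orthonormal, and $\partial_t^2\Xi=-\Xi$. Hence $\|\dot\Xi\|,\|\ddot\Xi\|\le C$.

Now $a_t=\|Q_t\Xi\|^2$, where $Q_t$ selects the coordinates whose first cosine factor is in position $t$. These projections are mutually orthogonal, so the Cauchy–Schwarz inequality gives
$$\sum_t\big(|a_t|+|\dot a_t|+|\ddot a_t|\big)\le C.$$
Therefore $\sum a_tk_t$ and its first two derivatives are bounded by $CB$. For $\sum\theta(z_t)$ the three bounds are $CM$, $C\sqrt M$ and $C$. For $\Psi$ they are $1$, $C/\sqrt M$ and $C/M$. After the rescaling, all are at most $CB$. □

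It remains to remove the inequalities.

**Lemma 4.7** *Let a family satisfy H1 and H2 on a domain $Y$, with $\alpha<1$. For $\mu>0$, consider*
$$\text{minimize }\ f=h(w,y)+\sum_ir_i\quad\text{subject to }\ y=\Gamma(w),\ \ c_i(w)+\exp(-r_i/\mu)=0\ \text{ for all }i.$$
*The constraint gradients are linearly independent, and the feasible set has the dimension of $Y$. For small $\mu$, every member of the family has gap at most $3$ at the feasible point with $w=0$, and has $\Phi>0$ at all $\alpha$-stationary points.*

*Proof.* The Jacobian with respect to $(y,r)$ is nonsingular. The feasible set is a graph over $\{w\mid c_i(w)<0\text{ for all }i\}$, with $r_i=-\mu\log(-c_i(w))$. The $c_i$ are bounded there, so by H1 the gap is at most $2+O(\mu)$.

Suppose that the last claim fails along a sequence $\mu\to0$. Then there are members of the family, points $w$ with $\Phi(w,\Gamma(w))=0$, and vectors $(e,e')$ of norm at most $\alpha$ such that
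$$\nabla_w\big[h(w,\Gamma(w))+e^T(w,\Gamma(w))\big]+\sum_i\lambda_i\nabla c_i(w)=0,\qquad\lambda_i=\frac{\mu(1+e_i')}{-c_i(w)}>0 .$$
Pass to a subsequence along which the parameter, $w$ and $e$ converge. The multipliers of the constraints inactive at the limit tend to zero, and the others are bounded by linear independence. The limit is a KKT point of (11) with $\Phi=0$, contrary to H2. □

**Theorem 4.8** *There is an absolute constant $C$ with the following property. Let $L,D,\varepsilon>0$, let $J\ge1$ be an integer, and suppose that $2\le d\le n$ and*
$$d\ge CJ^2(1+\Lambda)^{1/J}\log n.\tag{14}$$
*Then there are $C^1$ equality constraints with linearly independent gradients that satisfy A3, a feasible point $x^0$, and a random smooth function $f$ satisfying A2, for which the following holds. Every method that uses at most*
$$C^{-J}\big(n+\sqrt{nd}\,\Lambda\big)$$
*evaluations of $f$ returns an $\varepsilon$-stationary point with probability at most $1/n$.*

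*Proof.* By conditioning on its random choices, we may assume that the method is deterministic.

Start from Lemma 4.5 and apply Lemma 4.6 $J$ times, with $b=\lceil2000J\log n\rceil$ and an even $M$ chosen below. With $q_0=\lfloor c_0n\rfloor$, the resulting parameters satisfy
$$\frac{3B}{\alpha^2}\le(C_1M)^J\sqrt{n/d},\qquad q=(M/2)^Jq_0,$$
$$p\le M^J\exp(-c_0n)+JM^{J+1}q_0\exp(-b/200),$$
where $C_1\ge1$ is absolute.

Apply Lemma 4.7, dilate the feasible set by $R=\varepsilon B/(\alpha L)$, and replace $f$ by $(\varepsilon R/\alpha)f(\cdot/R)$. The gradient is now $L$-Lipschitz, and $\alpha$-stationarity has become $\varepsilon$-stationarity. The gap is at most $3\varepsilon^2B/(\alpha^2L)$. So A2 holds provided that $(C_1M)^J\le\Lambda'$, where $\Lambda'=\Lambda\sqrt{d/n}$.

Count the returned point as one more evaluation. By H3 and Lemma 4.7, a method with fewer than $q$ evaluations succeeds with probability at most $p$.

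*First case: $\Lambda'\ge(2C_1)^J$.* Let $M$ be the largest even integer with $(C_1M)^J\le\Lambda'$. Then $q\ge(4C_1)^{-J}\Lambda'q_0$, while $n+\sqrt{nd}\,\Lambda\le2n\Lambda'$. This gives the stated number of evaluations.

By (14), $JMb\le d/8$. The dimension of the feasible set is thus $m+2+JMb\le d$, and the number of variables is
$$m+3+2Nm+JMb+JM+1\le\tfrac{13}{16}n+4\le n .$$
The remaining variables are fixed at zero by linear equations. Finally, $J,M,q_0\le n$ and $n\ge CJ\log n$, so $p\le1/n$.

*Second case: $\Lambda'<(2C_1)^J$.* Apply Lemma 4.7 directly to the linear family of Lemma 4.5. The objective is linear, so the same rescaling with a sufficiently small $R$ gives A2. A method with fewer than $q_0$ evaluations succeeds with probability at most $\exp(-c_0n)\le1/n$. As $n+\sqrt{nd}\,\Lambda\le2(2C_1)^Jn$, the proof is complete. □

Theorems 3.3 and 4.8 together determine the order of the complexity.

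**Corollary 4.9** *Fix an integer $J\ge1$, and let $2\le d\le n$ satisfy (14). Consider the least number of evaluations with which some method returns an $\varepsilon$-stationary point, with probability at least $2/3$, on every problem satisfying A1–A3. This number is*
$$\Theta\Big(n+\sqrt{nd}\;\frac{LD}{\varepsilon^2}\Big),$$
*with constants depending only on $J$. The same is true for the subclass of problems with $C^1$ equality constraints whose gradients are linearly independent.*

## 5 Conclusions

Treating feasibility separately, as the methods of [2, 9, 13] do, can make the number of objective evaluations independent of every feature of the constraints except the dimension. Thinness then helps: the factor $n$ of finite-difference methods drops to $\sqrt{nd}$. In the range (14), with $J$ fixed, neither randomization nor infeasible evaluations can lower this order. Under A4, feasible evaluations attain it in expectation, up to an additive logarithmic term.

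These results count exact evaluations of $f$ only. They do not bound the work of the feasibility phase, and no numerical performance is claimed. We have not determined the exact order when $d$ is too small for (14), or when the function values are noisy.
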